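# Optimal Gradient Compression for Every Gradient Law: Causality Is Free, and Sparse Sign Votes Suffice under Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse-SignSGD with majority vote saves communication by combining worker memory, top-$K$ selection and sign quantization. We determine how much any compression method can save. Let $P$ be the law of one worker's $N$-dimensional gradients over $T$ rounds, with arbitrary dependence across coordinates and time. With $M$ workers and $C\gtrsim (N+M)T$ bits in total, the minimax squared error for tracking the true gradients is
$$\Theta\!\left(\frac{V(P)}{M}+\frac{W(P)^2}{C}\right).$$
Here $V(P)$ is the variance, $W(P)$ is the largest correlation between $P$ and Gaussian white noise, and the constants are absolute. The lower bound holds for interactive workers who know their future gradients, while the matching protocol is causal and non-interactive. For every symmetric $P$, the optimum is attained without memory by sending top-$K$ signs with a random $K$. Followed by a weighted majority vote, this rule has optimal bit complexity for high-dimensional non-convex federated learning under every symmetric bound on heterogeneity.

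## 1 Introduction

Data-parallel training repeats one operation: $M$ workers hold gradients of a model with $N$ parameters, and a server needs their mean. For large models this exchange limits the speed of training. Practical compressors exploit two features of gradients: a few entries are much larger than the rest, and successive gradients are related.

Park and Lee [1] proposed ${\sf S}^3$GD-MV. Each worker accumulates its unsent gradient, reports the signs of the $K$ largest entries, and abstains elsewhere. The server takes a majority vote. They found that this can be more accurate than signSGD [2] with fewer bits, and that random selection does not have the same effect. They attributed the gain to "representative democracy."

Their analysis is an upper bound for one method. It also assumes that the accumulated gradient is unbiased and that its top-$K$ support is uniform. The underlying question remains: *for the gradients that a given task produces, how few bits suffice, and is a sparse sign vote the right way to spend them?*

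We answer the first part for every gradient law, allowing any use of memory. We answer the second part affirmatively for every symmetric law.

### 1.1 Related Works

**Compressors:** Unbiased quantization [3] and importance sampling of atomic decompositions [4] act on one gradient at a time. Error accumulation [5] and difference compression [6] use memory. Multilevel debiasing [7] was applied to gradient compression in [8]. Our algorithms borrow the sampling ideas of [4], [7].

**Limits for one round:** Minimax bounds are known for the Euclidean ball [9], for $\ell_p$ balls up to logarithms [10], and for parametric families [11], [12]. Distribution-dependent bounds are known for discrete distribution estimation [13]. The closest work is rTop-$k$ [14], which is optimal up to a logarithm for a sparse Bernoulli model of gradients. Our lower bounds use the score inequalities of [11], [12]. An optimal coupling transfers them to arbitrary laws.

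**Gaussian processes and causal estimation:** The quantity $W(P)$ is Fernique's functional from the theory of majorizing measures [15]. Liu [16] showed that it is equivalent to a rate–distortion integral. Inequality (8) below is a fixed-law form of the interpolation argument in Zadik's proof of the majorizing measure theorem [17]. The relation between causal and non-causal estimation in [18] motivates our protocol, and Lemma 1 uses a standard tempered-posterior argument [19]. Linear Gaussian mechanisms are known to admit causal implementations at no loss [20].

**Non-convex lower bounds:** The communication bounds of [21], [22] restrict the compressors and the algorithms. Ours allows arbitrary encodings. It builds on the hidden chains of [23], [24]. Chains that hide sign vectors in disjoint coordinate blocks appear in [25]; ours reuses one block at every stage.

### 1.2 Contributions

- We find the optimal trade-off between bits and error for every law of a gradient sequence (Theorem 1). Knowledge of the future and interaction among workers together improve it by at most an absolute constant, whatever $N$ and $T$ are.
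- We show that top-$K$ signs with a random $K$ attain this trade-off for all symmetric laws at once (Theorem 2).
- We prove matching bounds on the total bits of non-convex federated training (Theorem 3). The lower bound covers error feedback and local steps.

Theorem 1 treats the gradient sequence as given, so the compression noise does not influence later gradients. Theorem 3 includes that feedback.

## 2 Algorithms

### 2.1 Preliminary

We write $\|\cdot\|$ for the Euclidean norm. Information is measured in nats. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Sources:** Worker $m$ holds $g_m=(g_m^1,\dots,g_m^T)\in\mathbb R^{NT}$. A *source with marginal $P$* consists of a hidden state $\theta$ and sequences $g_1,\dots,g_M$ that are IID given $\theta$, each with unconditional law $P$. The true gradient sequence is $\bar g=\mathbb E[g_1\mid\theta]$. Thus $P$ describes one worker's gradients, and nothing is assumed about what the workers have in common. We assume that $P$ has a finite second moment and is not a point mass. Define
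$$V(P)=\mathbb E\|g-\mathbb Eg\|^2,\qquad W(P)=\max\,\mathbb E\langle g,Z\rangle,$$
where the maximum is over couplings of $g\sim P$ and $Z\sim\mathcal N(0,I_{NT})$.

**Protocols:** Workers write bits on a public board. The board and public random coins determine who writes next and when to stop. The server computes an estimate $\hat g$ from the board and the coins.

- In an *online* protocol, workers know only $g_m^1,\dots,g_m^t$ during round $t$, and $\hat g^t$ is due at the end of that round.
- In an *offline* protocol, workers know their whole sequences from the start, and $\hat g$ is due at the end.

A protocol has *budget* $C$ if it writes at most $C$ bits in expectation for every source with marginal $P$. Its *risk* is the supremum of $\mathbb E\|\hat g-\bar g\|^2$ over these sources. Let $R_{\rm on}$ and $R_{\rm off}$ be the infimal risks at budget $C$.

**Sparse signs:** For $g\in\mathbb R^N$, let $|g|_{(1)}\ge\dots\ge|g|_{(N)}$ be the sorted magnitudes, and set $|g|_{(N+1)}=0$. The vector ${\sf TopKSign}_K(g)$ holds the signs of the $K$ largest entries and is zero elsewhere. With $d_K=|g|_{(K)}-|g|_{(K+1)}$, telescoping gives
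$$g=\sum_{K=1}^N d_K\,{\sf TopKSign}_K(g).\tag{1}$$
Put $\ell_K=\sqrt{\ln(eN/K)}$ and $\|g\|_S=\sum_K d_KK\ell_K$. Since $K\ell_K$ is increasing and concave in $K$, this is a sorted $\ell_1$ norm. It satisfies $\|g\|_1\le\|g\|_S\le\sqrt{\ln(eN)}\,\|g\|_1$.

**Channel simulation:** We use the following consequence of the Poisson functional representation [26] and the Elias gamma code. Suppose two parties share coins and a density $p_0$, and the sender knows a density $p$. Then the sender can deliver an exact sample of $p$ with a prefix-free message of expected length at most
$$3\,{\sf KL}(p\|p_0)+5\ \text{ bits}.\tag{2}$$

### 2.2 Two Algorithms

**Algorithm 1 (Representatives with memory).** The inputs are a reference law $Q$ on $\mathbb R^{NT}$ and a scale $s>0$. Each worker, with sequence $g$, is handled with independent coins.

1. Draw a public level $J\ge1$ with $\mathbb P[J=j]=2^{-j}$, once for the whole run.
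2. In round $t$, the worker delivers $Y_J^t\sim\mathcal N(2^Jsg^t,I)$ by (2). The density $p_0$ is the conditional density that $Y_J^t$ would have given $Y_J^1,\dots,Y_J^{t-1}$ if $g$ had law $Q$.
3. For $j\in\{0,J-1\}$, the server forms $Y_j^t=2^{j-J}Y_J^t+\sqrt{1-4^{j-J}}\,Z'$ with fresh standard Gaussian $Z'$.
4. For $j\in\{0,J-1,J\}$, it computes the mean $\mu_j^t$ of $a^t$ under the law proportional to
$$\exp\Big(-\tfrac14\sum_{i\le t}\|Y_j^i-2^jsa^i\|^2\Big)\,Q(da).\tag{3}$$
5. Its estimate of $g^t$ is $\tilde g^t=\mu_0^t+2^J(\mu_J^t-\mu_{J-1}^t)$.

The server averages these estimates over the workers. This algorithm establishes the fundamental limit and is not computationally efficient in general. The next one is based on a single sort.

**Algorithm 2 (Sparse sign votes with random $K$).** The input is a scale $\lambda>0$. A worker with current gradient $g\in\mathbb R^N$ proceeds as follows.

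1. Set $p_K=d_K/(\lambda\ell_K)$ and $J=\lceil\sum_Kp_K\rceil$.
2. Make $J$ independent draws. Each draw sends the ballot ${\sf TopKSign}_K(g)$ with probability $p_K/J$, and abstains with the remaining probability.

The server weights a ballot of size $K$ by $\lambda\ell_K$. The weighted sum of one worker's ballots is $\tilde g$, and $\hat g^t$ is the average of these sums. In training, the server broadcasts the weighted majority vote, and
$$x^{t+1}=x^t-\delta\,{\sf sgn}(\hat g^t).$$

### 2.3 Why Representatives Help

**Example 1:** The gradient $(3,-2,\frac12)$ equals $(1,0,0)+\frac32(1,-1,0)+\frac12(1,-1,1)$. A fixed $K$ keeps one of these three ballots and loses the magnitudes. A random $K$ encodes the magnitudes in the frequencies of the ballots.

**Example 2:** Suppose every worker uses a coarse predictive code. The errors may share a bias, which averaging does not remove. In Algorithm 1, a fraction $2^{-j}$ of the workers report $2^j$ times more precisely. Each of them corrects the level below on behalf of $2^j$ workers, and the biases telescope to zero.

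## 3 Error and Convergence Analysis

### 3.1 The Optimal Trade-off

For $g\in\mathbb R^{NT}$, define
$$\Psi(g,s)=-\ln\int e^{-s^2\|a-g\|^2/2}\,Q(da),\qquad \Gamma(g)=\sum_{j\ge0}2^{-j}\,\Psi(g,2^js).$$

**Lemma 1.** *For every fixed $g$ with $\Gamma(g)<\infty$, Algorithm 1 satisfies $\mathbb E\tilde g=g$ and $\mathbb E\|\tilde g-g\|^2\le72\,\Gamma(g)/s^2$. The worker sends at most $3\Gamma(g)+5T$ bits in expectation.*

*Proof.* See Section 4.1.

The algorithm is causal, but $\Gamma$ ignores the order of the rounds. The next lemma bounds it by a transport quantity.

**Lemma 2.** *If $g\sim P$, then $\mathbb E\Gamma(g)\le8sW(P)+2\,{\sf KL}(P\|Q)$.*

*Proof.* See Section 4.2.

**Lemma 3.** *For every $g\in\mathbb R^N$, Algorithm 2 satisfies $\mathbb E\tilde g=g$ and $\mathbb E\|\tilde g-g\|^2\le\lambda\|g\|_S$. The worker sends at most $1+6\|g\|_S/\lambda$ bits in expectation.*

*Proof.* See Section 4.3.

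We can now state the main result.

**Theorem 1 (Optimal compression with memory).** *For every $P$ and every $C\ge NT+12MT$,*
$$R_{\rm on}\asymp R_{\rm off}\asymp\frac{V(P)}M+\frac{W(P)^2}C .$$
*More precisely:*

*(a) For every $C$,*
$$R_{\rm off}\ge\max\Big\{\frac{V(P)}{4M},\ \frac{W(P)^2}{2NT+4C}\Big\}.$$

*(b) If $C\ge12M\,(T+{\sf KL}(P\|Q))$, then Algorithm 1 with $s=C/(48MW(P))$ has budget $C$ and risk at most $V(P)/M+O(W(P)^2/C)$.*

*Proof.* See Section 4.4.

The law need not be known exactly. If $Q=\sum_k\alpha_kP_k$ mixes countably many models, then ${\sf KL}(P_k\|Q)\le\ln(1/\alpha_k)$. One reference law therefore serves all of them, at a price of $O(\ln(1/\alpha_k))$ bits per worker for the entire run.

Call $P$ *symmetric* if it is unchanged when the coordinates of any one round are permuted or have their signs flipped. The magnitudes may be dependent and heavy-tailed. The condition concerns the marginal only, so $\bar g$ need not vanish. Let $S(P)=\sum_t\mathbb E\|g^t\|_S$.

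**Theorem 2 (Optimality of sparse sign votes).** *For every $P$ and $C\ge2MT$, Algorithm 2 with $\lambda=12MS(P)/C$ has budget $C$ and risk at most*
$$\frac{V(P)}M+\frac{12\,S(P)^2}{C}.$$
*If $P$ is symmetric, then $S(P)\lesssim W(P)$. In that case, for $C\ge NT+2MT$, the risk is within an absolute constant of $R_{\rm off}$.*

*Proof.* See Section 4.5.

The ballot rule does not depend on $P$. The scalar $\lambda$ only selects a point on the optimal trade-off curve.

### 3.2 Special Cases

In the range of Theorem 1, matching the uncompressed error $V/M$ up to a constant takes order $b^\star=W^2/V$ bits per worker. This number does not depend on $M$. By Cauchy–Schwarz, $b^\star\le NT$, with equality only for Gaussians whose covariance is a multiple of the identity.

**The value of sparsification.** Let $T=1$, and let $g$ be a uniformly random signed permutation of a sorted vector $h\ge0$. The rearrangement inequality and (9) below give $W\asymp\|h\|_S$. This yields the following table, where constants may depend on $a$.

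| Magnitudes $h_k$ | Order of $b^\star$ |
|---|---|
| $K$ equal nonzero entries | $K\ln(eN/K)$ |
| $k^{-a}$, $0\le a<1/2$ | $N$ |
| $k^{-a}$, $1/2<a<1$ | $N^{2-2a}$ |
| $k^{-a}$, $a>1$ | $\ln N$ |

**The effect of random selection.** Unbiased random-$K$ sparsification adds error $(N/K-1)\,\mathbb E\|g\|^2/M$. It needs $K\gtrsim N$ in every row of the table. The advantage of selecting by magnitude can thus be polynomial in $N$.

**The value of memory.** For a Gaussian law with covariance $\Sigma$, $W={\rm tr}\,\Sigma^{1/2}$. Let the coordinates be independent stationary Gaussian AR(1) processes with unit variance and correlation $\rho\in[\frac12,1)$. By Szegő's theorem, as $T\to\infty$,
$$\frac{b^\star}{NT}\to\left(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sqrt{1-\rho^2}}{|1-\rho e^{i\omega}|}\,d\omega\right)^2\asymp(1-\rho)\ln^2\frac1{1-\rho}.$$
Each round taken alone would cost order one bit per coordinate.

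**Accumulated error.** Error feedback aims to track running sums of gradients. Applying Theorem 1 to the law of the running sums gives the optimum for that objective too.

### 3.3 Non-convex Training

We now minimize $f=\frac1M\sum_mf_m$. Let $\mathcal G\subset\mathbb R^N$ be compact, convex and invariant under signed permutations. Put
$$r=\max_{g\in\mathcal G}\|g\|,\qquad w=\max_{g\in\mathcal G}\|g\|_S .$$

**Assumption 1 (Lower bound).** $f(x^0)-\inf f\le\Delta$.

**Assumption 2 (Coordinate-wise smoothness).** For some $L\ge0$ with $\|L\|_1\le\Lambda$ and all $x,y$,
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac12\sum_iL_i(y_i-x_i)^2.$$

**Assumption 3 (Noise and heterogeneity).** A query at $x$ gives worker $m$ an independent vector $g_m(x)$ with $g_m(x)-\nabla f(x)\in\mathcal G$. Moreover, $\frac1M\sum_m\mathbb Eg_m(x)=\nabla f(x)$.

As in [1], smoothness is required only of $f$. The goal is an output $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|_1\le\epsilon$. Write $T_\epsilon=\Delta\Lambda/\epsilon^2$.

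**Theorem 3 (Bit complexity of training).** *There is an absolute $c\in(0,1)$ such that the following holds when $\epsilon\le cw/\sqrt{\ln(eN)}$ and $T_\epsilon\ge1/c$.*

*(a) Run Algorithm 2 for $\lceil6T_\epsilon\rceil$ rounds with $\lambda=r^2/w$ and $\delta=\epsilon/(2\Lambda)$. In each round, poll $\lceil100Nr^2/\epsilon^2\rceil$ workers drawn uniformly with replacement. A uniformly random iterate meets the goal. The expected number of bits, counting each broadcast once, is*
$$O\!\left(T_\epsilon\,Nw^2/\epsilon^2\right).$$

*(b) Consider any board protocol in which each worker makes at most $q$ local queries. Suppose that $N$ is even and*
$$M\ge c^{-1}N\big(r/\epsilon+r^2/\epsilon^2\big)\ln N,\qquad N\ge c^{-1}T_\epsilon^2\ln(MqT_\epsilon).$$
*If the protocol meets the goal on all instances satisfying Assumptions 1–3, then on one of them it writes $\Omega(T_\epsilon Nw^2/\epsilon^2)$ bits in expectation. This holds even when queries return the exact value and gradient of $f_m$.*

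*Proof.* See Sections 4.6 and 4.7.

Collecting the same reports at one bit per coordinate costs more by a factor of order $Nr^2/w^2$. This factor is constant for a cube and of order $N/\ln N$ for an $\ell_1$ ball.

## 4 Proofs of Theorems and Lemmas

### 4.1 Proof of Lemma 1

Put $s_j=2^js$ and $\Psi_j=\Psi(g,s_j)$. Given $J$, the observations at each level $j$ that the server uses have the form $Y_j=s_jg+Z$ with $Z$ standard Gaussian. Fix $j$ and write $u=s_j(a-g)$.

*Bits.* Let $p_Q$ be the density of $s_ja+Z$ for $a\sim Q$. By the chain rule, the expected divergences in (2) sum over the rounds to
$${\sf KL}\big(\mathcal N(s_jg,I)\,\|\,p_Q\big)=-\mathbb E\ln\int e^{\langle u,Z\rangle-\|u\|^2/2}\,Q(da)\le\Psi_j .$$
The last step is Jensen's inequality, since the logarithm of the integral is convex in $Z$. Averaging (2) over $J$ gives at most $3\Gamma(g)+5T$ bits.

*Error at one level.* Let $Q_t$ be the normalized law (3), with $Q_0=Q$. Then
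$$dQ_t=A_t^{-1}e^{\langle u^t,Z^t\rangle/2-\|u^t\|^2/4}\,dQ_{t-1},$$
where $A_t$ is the normalizing constant. Hence
$$A_t\int e^{\|u^t\|^2/8}\,dQ_t=\int e^{\langle u^t,Z^t\rangle/2-\|u^t\|^2/8}\,dQ_{t-1}.$$
The right side has mean one, because $Z^t$ is independent of $Q_{t-1}$. Taking logarithms and applying Jensen's inequality gives
$$\frac{s_j^2}8\,\mathbb E\|\mu_j^t-g^t\|^2\le\frac18\,\mathbb E\int\|u^t\|^2\,dQ_t\le-\mathbb E\ln A_t.\tag{4}$$
The normalizing constants telescope. Using convexity in $Z$ again,
$$\mathbb E\ln\prod_tA_t=\mathbb E\ln\int e^{\langle u,Z\rangle/2-\|u\|^2/4}\,dQ\ge\ln\int e^{-\|u\|^2/4}\,dQ\ge-\Psi_j.\tag{5}$$
Let $e_j=\mathbb E\|\mu_j-g\|^2$. By (4) and (5), $e_j\le8\Psi_j/s_j^2$. Therefore
$$\sum_{j\ge0}2^je_j\le8\,\Gamma(g)/s^2.\tag{6}$$

*Combining levels.* By (6), $\sum_j\sqrt{e_j}<\infty$. The following series thus converges absolutely:
$$\mathbb E\tilde g=\mathbb E\mu_0+\sum_{j\ge1}(\mathbb E\mu_j-\mathbb E\mu_{j-1})=g.$$
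Finally,
$$\mathbb E\|\tilde g-g\|^2\le3e_0+3\sum_{j\ge1}2^j(e_j+e_{j-1})=9\sum_{j\ge0}2^je_j\le\frac{72\,\Gamma(g)}{s^2}.\qquad\blacksquare$$

### 4.2 Proof of Lemma 2

Let $Y_\sigma=\sigma g+Z$, with $g\sim P$ and $Z$ an independent standard Gaussian. Define
$$e(\sigma)=\mathbb E\|g-\mathbb E[g\mid Y_\sigma]\|^2,\qquad I(\sigma)=I(g;Y_\sigma).$$
The function $e$ is bounded and nonincreasing. The I-MMSE identity [18] states that
$$I(\sigma)=\int_0^\sigma u\,e(u)\,du.\tag{7}$$

We first prove
$$\int_0^\infty e(\sigma)\,d\sigma\le2W(P).\tag{8}$$
Let
$$F(\sigma)=\max\,\mathbb E\Big[\langle Z,a\rangle-\frac\sigma2\|a-g\|^2\Big],$$
where the maximum is over all $a\sim P$ coupled with $(g,Z)$. Then $F(0)=W(P)$, and the choice $a=g$ shows that $F\ge0$.

The objective equals $\mathbb E\langle Y_\sigma,a\rangle-\sigma\mathbb E\|g\|^2$, which depends only on the joint law of $(Y_\sigma,a)$. So some maximizer $a$ is conditionally independent of $(g,Z)$ given $Y_\sigma$. This maximizer satisfies $\mathbb E\|a-g\|^2\ge e(\sigma)$. Using it at $\sigma'<\sigma$ gives
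$$F(\sigma')-F(\sigma)\ge\tfrac12(\sigma-\sigma')\,e(\sigma).$$
Summing over a grid and refining the grid proves (8).

Next, draw $a$ from the posterior of $g$ given $Y_\sigma$, conditionally independently of $g$. Then $a\sim P$, $\mathbb E\|a-g\|^2=2e(\sigma)$, and $I(g;a)\le I(\sigma)$. The Gibbs variational inequality gives
$$\mathbb E\Psi(g,\sigma)\le\frac{\sigma^2}2\mathbb E\|a-g\|^2+\mathbb E\,{\sf KL}(P_{a|g}\|Q)\le\sigma^2e(\sigma)+I(\sigma)+{\sf KL}(P\|Q).$$
Monotonicity gives $\sum_js_je(s_j)\le2\int e$. Also, (7) and $\sum_{j:s_j\ge u}1/s_j\le2/u$ give $\sum_jI(s_j)/s_j\le2\int e$. Since $2^{-j}=s/s_j$,
$$\mathbb E\Gamma(g)\le4s\int_0^\infty e(\sigma)\,d\sigma+2\,{\sf KL}(P\|Q).$$
Now apply (8). $\blacksquare$

### 4.3 Proof of Lemma 3

The expected number of ballots of size $K$ is $p_K$, so $\mathbb E\tilde g=g$ by (1). The draws are independent, so the variance is at most $\sum_Kp_K\lambda^2\ell_K^2K=\lambda\|g\|_S$.

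Encode a ballot by a flag, the number $K$ in unary, the support, and the signs. This takes at most $2+2K+\log_2\binom NK\le6K\ell_K^2$ bits. One more bit ends the message. The expected length is at most $1+6\sum_Kp_KK\ell_K^2=1+6\|g\|_S/\lambda$. $\blacksquare$

### 4.4 Proof of Theorem 1

We use the following form of the score inequality of [11].

**Lemma 4.** *Let workers with independent inputs $\xi_m$ run a deterministic protocol with transcript $\Pi$ of expected length $C$. Let $S_m$ be a function of $\xi_m$ with $\mathbb Ee^{\langle a,S_m\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. Then*
$$\mathbb E\Big\|\sum_m\mathbb E[S_m\mid\Pi]\Big\|^2=\sum_m\mathbb E\big\|\mathbb E[S_m\mid\Pi]\big\|^2\le2\sigma^2C.$$

*Proof.* The inputs that produce a given transcript form a product set, so the $\xi_m$ remain independent given $\Pi$. Each cross term therefore equals $\mathbb E\langle S_m,S_{m'}\rangle=0$.

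The Donsker–Varadhan inequality, optimized over $a$, gives $\|\mathbb E[S_m\mid\Pi]\|^2\le2\sigma^2{\sf KL}(P_{\xi_m|\Pi}\|P_{\xi_m})$. By independence, $\sum_mI(\xi_m;\Pi)\le H(\Pi)$. Transcripts are prefix-free, so $H(\Pi)\le C$. $\blacksquare$

*Proof of (a).* Let $\theta,Z_1,\dots,Z_M$ be independent standard Gaussians in $\mathbb R^{NT}$, and put $G_m=(\theta+Z_m)/\sqrt2$. Generate $g_m$ from $G_m$ through an optimal coupling for $W(P)$, using independent randomness for each worker. This is a source with marginal $P$.

Include the coins in $\Pi$, and define
$$A=\theta-\sum_m\mathbb E[Z_m\mid\theta,\Pi].$$
The Gaussian vector $\theta-\sum_mZ_m$ is uncorrelated with every $G_m$, hence independent of $\Pi$. So $\mathbb E[A\mid\Pi]=0$, and $\mathbb E\langle\hat g,A\rangle=0$ for any estimate of finite risk.

Since $\bar g$ is a function of $\theta$ and $\mathbb E[\theta\mid G_1]=G_1/\sqrt2$,
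$$\mathbb E\langle\bar g,A\rangle=\mathbb E\langle\bar g,\theta\rangle=\mathbb E\langle g_1,\theta\rangle=W(P)/\sqrt2 .$$
The sum in $A$ has mean zero given $\theta$. Lemma 4, applied given $\theta$ and the coins, yields $\mathbb E\|A\|^2\le NT+2C$. By Cauchy–Schwarz,
$$\frac{W(P)^2}2=\big(\mathbb E\langle\bar g-\hat g,A\rangle\big)^2\le(NT+2C)\,\mathbb E\|\hat g-\bar g\|^2 .$$

For the other term, let $\theta$ be a list of $2M$ independent draws from $P$. Each worker picks a uniform entry, so $\bar g$ is the average of the list. Even if the server learns all picked indices and values, at least $M$ entries remain unseen. The error is thus at least $MV(P)/(2M)^2$.

*Proof of (b).* Put $b=C/M$. By Lemma 2, $\mathbb E\Gamma\le b/6+2\,{\sf KL}(P\|Q)\le b/3$. By Lemma 1, a worker sends at most $b/2+6\,{\sf KL}(P\|Q)+5T\le b$ bits in expectation.

Given $\theta$, the vectors $\tilde g_m$ are independent with mean $\bar g$. Hence
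$$\mathbb E\|\hat g-\bar g\|^2\le\frac{V(P)+\mathbb E\|\tilde g_1-g_1\|^2}M\le\frac{V(P)}M+\frac{24b}{Ms^2}=\frac{V(P)}M+O\Big(\frac{W(P)^2}C\Big).$$
Taking $Q=P$ and using $R_{\rm off}\le R_{\rm on}$ completes the proof. $\blacksquare$

### 4.5 Proof of Theorem 2

By Lemma 3, the expected cost is at most $MT+6MS(P)/\lambda\le C$. The risk is at most $(V(P)+\lambda S(P))/M$, which is the stated bound.

Let $\gamma_k=\mathbb E|Z|_{(k)}$ for $Z\sim\mathcal N(0,I_N)$. We have $\sum_{k\le K}\gamma_k\asymp K\ell_K$. For the lower bound, take the largest magnitude in each of $K$ disjoint blocks of size $\lfloor N/K\rfloor$. For the upper bound, apply the Gaussian maximal inequality to the $2^K\binom NK$ ballots of size $K$. Summation by parts now gives
$$\sum_k\gamma_k|g|_{(k)}\asymp\|g\|_S.\tag{9}$$

Take $g\sim P$ and an independent standard Gaussian sequence $Z$. In each round, sort the magnitudes of both vectors and apply the same fresh uniform signed permutation to both. If $P$ is symmetric, this preserves both laws. The resulting coupling shows that
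$$W(P)\ge\sum_t\sum_k\gamma_k\,\mathbb E|g^t|_{(k)}\gtrsim S(P).$$
Theorem 1(a) finishes the proof. $\blacksquare$

### 4.6 Proof of Theorem 3(a)

Condition on $x^t$. Put $G_t=\|\nabla f(x^t)\|_1$, and let $M'$ be the number of polls. A polled gradient $g$ has mean $\nabla f(x^t)$ and variance at most $r^2$. It also satisfies
$$\|g\|_S\le w+\sqrt{\ln(eN)}\,G_t\le w(1+G_t/\epsilon).$$
By Lemma 3,
$$\mathbb E\|\hat g^t-\nabla f(x^t)\|_1\le\sqrt{\frac{Nr^2(2+G_t/\epsilon)}{M'}}\le\frac{\sqrt{\epsilon(2\epsilon+G_t)}}{10}\le\frac{3\epsilon+G_t}{20}.$$
For any vectors $a$ and $b$, $\langle a,{\sf sgn}\,b\rangle\ge\|a\|_1-2\|a-b\|_1$. Assumption 2 therefore gives
$$\mathbb Ef(x^{t+1})\le f(x^t)-0.9\,\delta G_t+0.3\,\delta\epsilon+\delta^2\Lambda/2 .$$
Telescoping over $T\ge6T_\epsilon$ rounds yields
$$\frac{0.9}T\sum_{t<T}\mathbb EG_t\le\Big(\frac13+0.3+0.25\Big)\epsilon\le0.9\,\epsilon .$$

By this bound, Lemma 3 and $w\ge r$, a poll costs at most $13w^2/r^2$ bits on average. Since $\epsilon\le\sqrt N r$, we have $M'\lesssim Nr^2/\epsilon^2$. A broadcast costs at most $2N\le2Nw^2/\epsilon^2$ bits. The total is $O(T_\epsilon Nw^2/\epsilon^2)$. $\blacksquare$

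### 4.7 Proof of Theorem 3(b)

Put $n=N/2$, and write $a\cdot b=\frac1n\sum_ia_ib_i$ on $\mathbb R^n$. In this section $\gamma_k$ refers to dimension $n$. Let $h$ list the $n$ largest magnitudes of a vector attaining $w$. Convexity and sign invariance make $\mathcal G$ closed under shrinking coordinates, so $(h,0)\in\mathcal G$. By (9), $\sum_k\gamma_kh_k\gtrsim w$.

Fix $0<\tau\le1/(2\gamma_1)$. For $v\in\{\pm1\}^n$, let $P_v$ be the law of the following pair $(\pi,e)$. The permutation $\pi$ is uniform, and given $\pi$, the $e_i$ are independent signs with means $\tau\gamma_{\pi(i)}v_i$. The vector $X$ with entries $X_i=e_ih_{\pi(i)}$ satisfies
$$\mathbb EX=\nu v,\qquad \nu=\frac\tau n\sum_k\gamma_kh_k.\tag{10}$$

**Lemma 5.** *There is an absolute $c_1>0$ with the following property. Suppose $\tau\le c_1$ and $\ln(2Mq)\le c_1n$. Let $v$ be uniform, and give the workers independent samples from $P_v$. They run a deterministic protocol of at most $b=c_1n/\tau^2$ bits, and then each privately names at most $2q$ points of $[-2,2]^n$. The probability that some named point $y$ has $v\cdot y>1/4$ is at most $1/16$.*

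*Proof.* Fix $v$, and let $v^i$ be $v$ with entry $i$ flipped. Then
$$\frac{dP_{v^i}}{dP_v}=1-2v_iS_i\in[\tfrac13,3],\qquad S_i=\frac{\tau\gamma_{\pi(i)}e_i}{1+\tau\gamma_{\pi(i)}v_ie_i}.$$
Given $\pi$, the $S_i$ are independent and centered, with $|S_i|\le2\tau\gamma_{\pi(i)}$. Hence
$$\mathbb Ee^{\langle a,S\rangle}\le\mathbb E\prod_i\cosh(2\tau\gamma_{\pi(i)}a_i)\le e^{2\tau^2\|a\|^2}.$$
The second step is Jensen's inequality: a uniform signed permutation of $\gamma$ is the conditional mean of a standard Gaussian given its signs and ranks.

Let $\Pi_v$ be the law of the transcript, and let $S_{m,i}$ be the value of $S_i$ for worker $m$. By the product-set property,
$$\frac{d\Pi_{v^i}}{d\Pi_v}=\prod_m\big(1-2v_i\,\mathbb E[S_{m,i}\mid\Pi,v]\big).$$
Use $-\ln(1+a)\le-a+a^2$ for $a\ge-2/3$. The linear terms have mean zero, and Lemma 4 bounds the quadratic terms. Since the entries of $v$ are independent,
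$$I(v;\Pi)\le\sum_iI(v_i;\Pi\mid v_{-i})\le\sum_i\mathbb E\,{\sf KL}(\Pi_v\|\Pi_{v^i})\le32\tau^2b.$$

Let $p(v,\Pi)$ be the conditional probability of success. Given $(v,\Pi)$, a worker's input has law $P_v$ conditioned on a set that depends only on $\Pi$. Its density with respect to the uniform law on that set is at most
$$\prod_k\frac{1+\tau\gamma_k}{1-\tau\gamma_k}\le e^{3\tau n}.$$
For a fixed transcript and an independent uniform $v$, Hoeffding's inequality therefore gives
$$\mathbb E_v\,p(v,\Pi)\le2Mq\,e^{3\tau n-n/128}\le e^{-n/256}.$$
By data processing, the true success probability $\bar p$ obeys $\bar p\,n/256-\ln2\le I(v;\Pi)\le32c_1n$. This proves the lemma for small $c_1$. $\blacksquare$

**Step 1: The instance.** The model is $(x,y)\in\mathbb R^n\times\mathbb R^n$, started at zero. The block $y$ must match $T$ hidden sign vectors in turn, and the block $x$ records the progress. Fix $C^2$ functions with bounded first and second derivatives:

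- an odd clip $\varrho$, applied entrywise, with $\varrho(a)=a$ on $[-1,1]$, $0\le\varrho'\le1$ and $|\varrho|\le2$;
- a nondecreasing step $\phi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and $\psi(a)=\phi(4a-1)$;
- a bounded nondecreasing $U$, equal to $0$ on $[-1,1]$, with $U'(z)=1$ for $2\le|z|\le5$.

Let ${\rm smin}(a)=\min_p(\langle p,a\rangle+\|p\|^2/2)$, with $p$ ranging over the probability simplex. It lies in $[\min a,\min a+\frac12]$. Its gradient is the projection of $-a$ onto the simplex, so it is $1$-Lipschitz and has $\ell_1$ norm one. For $z\in\mathbb R^T$, define the gates
$$b_t(z)=\phi(3-|z_t|)\;\phi\big({\rm smin}(|z_1|,\dots,|z_{t-1}|)-\tfrac72\big),$$
with second factor $1$ when $t=1$. If $b_t>0$, then $|z_t|<3$ and $|z_k|>3$ for all $k<t$. So at each point at most one gate has a nonzero value or gradient. Each $\nabla b_t$ is $O(1)$-Lipschitz, and $\|\nabla b_t\|_1\lesssim1$.

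Draw independent uniform $u_t,v_t\in\{\pm1\}^n$ for $t\le T$. Draw $X_{m,t}$ independently from $P_{v_t}$, and set $v_{m,t}=X_{m,t}/\nu$. Put
$$\tilde x=D\varrho(x/D),\qquad z_t=u_t\cdot\tilde x,\qquad a_t=v_t\cdot\varrho(y).$$
Define
$$F_m(x,y)=\frac\eta2\,x\cdot x+\frac12\,y\cdot y-\sum_{t=1}^T\Big[A\,U(z_t)+b_t(z)\big(v_{m,t}\cdot\varrho(y)+\beta\psi(a_t)z_t\big)\Big].\tag{11}$$
The average $F$ has the same form, with $\bar v_t=\frac1M\sum_mv_{m,t}$ in place of $v_{m,t}$. Let $\mathcal E$ be the event that $\|\bar v_t-v_t\|_\infty\le\frac18$ for all $t$ and $|u_k\cdot u_t|\le1/D$ for all $k\ne t$.

Choose the constants in the following order.

- Set $\beta=1/(16\max\psi')$ and $\eta=\beta/4$.
- On $\mathcal E$, the $z$-partials of the gated part of $F$ are bounded by an absolute constant. Let $A$ exceed that constant by $2$.
- Let $\Phi_t$ be the $z_t$-partial of the whole sum in $F$. Then $|\Phi_t|\le A'$ for an absolute $A'\ge1$. Set $D=2A'T/\eta$.

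**Step 2: Properties on $\mathcal E$.**

*(i) Range.* We have $F(0)-\inf F\lesssim T$, since each bracket is bounded.

*(ii) Smoothness.* The gradient $\nabla F$ is $O(1/n)$-Lipschitz. Indeed, $x\mapsto z$ has Jacobian norm at most $\sqrt{2/n}$ by near-orthogonality. The maps $y\mapsto a_t$ and $y\mapsto\bar v_t\cdot\varrho(y)$ have gradients of norm $O(n^{-1/2})$. In these variables the sum has an $O(1)$-Lipschitz gradient, because the $U$ terms are separable and the gates are disjoint. The terms involving $\varrho''$ are diagonal, with entries $O(T/(nD))$ in $x$ and $O(1/n)$ in $y$.

*(iii) Heterogeneity.* We have $\nabla F_m-\nabla F\in\frac{c_2}{n\nu}\mathcal G$ for an absolute $c_2$. Only one gate contributes to this difference. Its $y$ block is an entrywise shrinking of $-(v_{m,t}-\bar v_t)/n$, which lies in $\frac2{n\nu}\mathcal G$. The entries of its $x$ block are at most
$$\frac1n\|\nabla b_t\|_1\,\big|(v_{m,t}-\bar v_t)\cdot\varrho(y)\big|\lesssim\frac1{n\nu}\cdot\frac{\|h\|_1}n .$$
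The vector equal to $\|h\|_1/n$ on one block is an average of permutations of $(h,0)$, so it lies in $\mathcal G$.

*(iv) Large gradient.* If $|z_T|<2$, then $\|\nabla F\|_1\ge\beta/8$.

To prove this, put $p=\sum_t\Phi_tu_t$. Then $\|p\|_\infty\le\eta D/2$, and $n\,\partial_{x_i}F=\eta x_i-\varrho'(x_i/D)p_i$. If $|x_i|\le D$, this equals $\eta\tilde x_i-p_i$. Otherwise its magnitude is at least $\eta|x_i|/2\ge|\eta\tilde x_i-p_i|/3$. Hence, for every $t$,
$$\|\nabla_xF\|_1\ge\tfrac13\big|u_t\cdot(\eta\tilde x-p)\big|\ge\tfrac13\big(|\Phi_t|-\eta|z_t|-\eta/2\big).\tag{12}$$
If some $|z_t|$ lies in $[2,5]$, then $\Phi_t\ge2$ and (12) suffices.

Otherwise, let $t$ be the first index with $|z_t|<2$. Locally $b_t=1$ and the other gates vanish. If $a_t\ge\frac12$, then $\Phi_t\ge\beta$, and (12) again suffices.

If $a_t<\frac12$, put $y_i'=v_{t,i}y_i$. Then $nv_{t,i}\,\partial_{y_i}F=y_i'-\lambda_i\varrho'(y_i')$ for some $\lambda_i\in[\frac34,\frac54]$. Checking the ranges $y_i'<-1$, $-1\le y_i'\le\frac34$ and $y_i'>\frac34$ shows that
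$$|y_i'-\lambda_i\varrho'(y_i')|\ge\tfrac12\big(\tfrac34-\varrho(y_i')\big).$$
Averaging over $i$ gives $\|\nabla_yF\|_1\ge\frac12(\frac34-a_t)\ge\frac18$.

**Step 3: Scaling.** Set $\alpha=32\epsilon/\beta$ and $f_m=\alpha B\,F_m(\cdot/B)$. By (ii), Assumption 2 holds for a suitable $B\asymp\epsilon/\Lambda$. By (i), Assumption 1 then holds for a suitable integer $T\asymp T_\epsilon$. By (iii), Assumption 3 holds with $\nu=c_2\alpha/n$.

Equation (10) now fixes $\tau\lesssim\epsilon/w$. For small $c$, this meets all conditions on $\tau$. By (iv), $\|\nabla f\|_1\ge4\epsilon$ wherever $|z_T|<2$.

Each entry of $v_{m,t}$ has variance $O(Nr^2/\epsilon^2)$ and magnitude $O(Nr/\epsilon)$. Apply Bernstein's inequality to $\bar v_t$ and Hoeffding's inequality to $u_k\cdot u_t$. The hypotheses on $M$ and $N$ give $\mathbb P[\mathcal E]\ge15/16$.

**Step 4: Counting bits.** Treat the output as a final query of worker 1. Between consecutive bits, order the queries by worker.

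Let $F_m^t$ be (11) with $z_k$ replaced by $0$ for all $k\ge t$. It depends only on $(u_k,v_k,X_{m,k})_{k<t}$ and $X_{m,t}$. Define an *ideal run* with a counter $t$ that starts at $1$. When a query has $a_t>\frac14$ and $t\le T$, the counter increases by one. Each query is then answered with $F_m^t$ for the current counter.

Call a query *lucky* if it is issued at counter $t$ and has $|z_k|\ge1$ for some $k\ge t$. A query that is not lucky receives the true value and gradient. So the true and ideal runs agree until the first lucky query.

The ideal run does not use $u_k$ before the counter exceeds $k$. Since $\|\tilde x\|_\infty\le2D$, Hoeffding's inequality bounds the probability of any lucky query by
$$2T(Mq+1)\,e^{-n/(8D^2)}\le1/16.$$

Stage $t$ is the part of the ideal run with counter $t$. Call it *short* if it is completed with at most $b=c_1n/\tau^2$ bits. Condition on the coins and on all hidden variables with index below $t$. These determine whether stage $t$ starts, and in what state.

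With the counter frozen at $t$, the continuation is a deterministic protocol with inputs $X_{m,t}$. Truncate it at $b$ bits, and let the workers name the points $\varrho(y)$ that they queried. By Lemma 5, stage $t$ is short with probability at most $1/16$. By Markov's inequality, the probability of $T/2$ or more short stages is at most $1/8$.

Suppose the protocol meets the goal with at most $C$ expected bits on every admissible instance. Given $\mathcal E$, with probability at least $1/2$ it writes at most $4C$ bits and outputs a point with $\|\nabla f\|_1<4\epsilon$. Such a point has $|z_T|\ge2$, so either some query was lucky or all stages were completed.

The ideal run therefore completes all $T$ stages within $4C$ bits with probability at least $\frac{15}{32}-\frac1{16}>\frac18$. On some such run, fewer than $T/2$ stages are short. Thus
$$4C\ge\frac{bT}2\gtrsim T_\epsilon\,\frac{Nw^2}{\epsilon^2}.\qquad\blacksquare$$

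## 5 Conclusion

The variance of a gradient sequence determines how many workers are needed, and its maximal correlation with Gaussian white noise determines how many bits. This one quantity accounts for both sparsity and memory, and a causal protocol attains it. For symmetric laws, the sparse sign vote of Park and Lee becomes optimal once $K$ is drawn from the gaps between sorted magnitudes and the ballots are weighted.

Two questions remain open. One is to attain Theorem 1 efficiently for structured temporal models. The other is to find the law-dependent value of memory when compression noise affects later gradients, beyond the symmetric classes of Theorem 3.

## References

[1] C. Park and N. Lee, "Sparse-SignSGD with majority vote for communication-efficient distributed learning," arXiv:2302.07475.

[2] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," ICML, 2018.

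[3] D. Alistarh et al., "QSGD: Communication-efficient SGD via gradient quantization and encoding," NeurIPS, 2017.

[4] H. Wang et al., "ATOMO: Communication-efficient learning via atomic sparsification," NeurIPS, 2018.

[5] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," NeurIPS, 2018.

[6] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269.

[7] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

[8] Z. Zukerman, B. Hamoud, and K. Y. Levy, "Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning," ICML, 2025.

[9] A. T. Suresh, F. X. Yu, S. Kumar, and H. B. McMahan, "Distributed mean estimation with limited communication," arXiv:1611.00429.

[10] P. Mayekar and H. Tyagi, "Limits on gradient compression for stochastic optimization," arXiv:2001.09032.

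[11] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890.

[12] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, "Unified lower bounds for interactive high-dimensional estimation under information constraints," arXiv:2010.06562.

[13] W.-N. Chen, P. Kairouz, and A. Özgür, "Pointwise bounds for distribution estimation under communication constraints," NeurIPS, 2021.

[14] L. P. Barnes, H. A. Inan, B. Isik, and A. Özgür, "rTop-$k$: A statistical estimation approach to distributed SGD," arXiv:2005.10761.

[15] M. Talagrand, "Regularity of Gaussian processes," *Acta Math.*, 1987.

[16] J. Liu, "Simple and sharp generalization bounds via lifting," arXiv:2508.18682.

[17] I. Zadik, "A Bayesian proof and interpretation of Talagrand's majorizing measure theorem," preprint, 2026.

[18] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

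[19] T. Zhang, "From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, 2006.

[20] S. Denisov et al., "Improved differential privacy for SGD via optimal private linear operators on adaptive streams," NeurIPS, 2022.

[21] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," arXiv:2206.03665.

[22] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836.

[23] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[24] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[25] Q. Zhou, "Near-optimal complexity of finding approximate local minima of nonconvex finite sums," arXiv:2611.05807.

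[26] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.
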